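\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\trn}{\mathrm{tr}}
\newcommand{\te}{\mathrm{te}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}

\title{Minimax Rates for Federated Learning under Covariate Shifts:\\ From Square-Root to Logarithmic Speedup}
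\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the best achievable overall test error in federated learning under intra-client and inter-client covariate shifts with unknown density ratios. Each of $K$ clients holds $n$ labelled samples, and $M$ unlabelled test samples are pooled. The predictor class has log-cardinality $v$, the ratio class has log-cardinality $d$ and values in $[1/\Lambda,O(1)]$, and the labels are arbitrary. When $\log^2 2K\lesssim d\le n$ and $v\le Kn$, the minimax excess risk is of order
\[
\sqrt{\frac{v}{Kn}}+\frac{d}{\sqrt{Kn(d+M)}}+\frac dn\min\Big\{\sqrt{\frac{\Lambda}{K\log 2\Lambda}},\ \frac1{\log 2K}\Big\}.
\]
Federation thus divides the cost of unknown ratios by $\sqrt K$ if the ratios are bounded below, and by only $\log K$ if they are merely bounded above. A total of $n$ test samples always suffices for the best rate, and often none is needed. Risk minimization with locally estimated importance weights can have error $\sqrt{d/n}$ for every $K$.
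\end{abstract}

\section{Introduction}

Clients join a federation because $Kn$ samples should be worth more than $n$. Under covariate shift, it is not clear that they are. Each client collects training data with its own selection bias, so each new client brings both $n$ samples and one more unknown density ratio. The number of unknowns grows with the data, as in the incidental parameter problem of \citet{NS}.

\citet{RK} formulated federated learning (FL) for this situation. They minimize the test error averaged over clients, allowing all training and test marginals to differ. Their method, FTW-ERM, pools unlabelled test samples, lets each client fit the ratio of the pooled test density to its own training density, and minimizes the reweighted empirical risk. They prove consistency when the ratios are exact, and they bound the error of each ratio estimate with $K$ held constant. They also argue that the best global model requires clients to share test samples.

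Three questions remain. 1) What overall test error is achievable when the ratios must be learned? 2) How does it improve with the number of clients? 3) How many test samples have to be shared? We answer all three with one formula. The gain from federation turns out to depend on the \emph{infimum} of the ratios, although the usual assumptions, and the estimation effort of \citet{RK}, concern their supremum. The infimum matters because a client can oversample a small region by a large factor without noticing, while the other clients see too little of that region to correct the error.

\subsection{Technical challenges and contributions}

There are three obstacles.\\
1) The correct weight for the pooled data depends on all $K$ ratios. It ranges over a class of log-cardinality $Kd$, and a union bound gives $\sqrt{Kd/(Kn)}=\sqrt{d/n}$, with no gain from federation.\\
2) Without a lower bound on the ratios, one client can dominate the pooled density at a point. Its influence must be limited, possibly without any test sample.\\
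3) A sharp lower bound must hide one oversampled region per client from a learner who knows the test marginal. A second-moment argument loses a factor polynomial in the oversampling.

Our contributions are as follows.
\begin{itemize}
\item We give a learner for arbitrary bounded losses and labels. It thins the data using a classifier that guesses which client owns a sample. It then learns against a multilevel expansion of the unknown pooled weight (Section~\ref{sec:alg} and Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all learners, including centralized ones with unlimited computation (Theorem~\ref{thm:lower}). The bounds agree in $K,n,M,d,v$ and $\Lambda$, logarithms included.
\item We find how many test samples are needed (Corollary~\ref{cor:test}), and show that in the worst case FTW-ERM does not benefit from additional clients (Proposition~\ref{prop:ftw}).
\end{itemize}

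\subsection{Related work}

\paragraph{Federated learning under covariate shift.} The closest work is \citet{RK}, whose model we use. \citet{Han} fit one density ratio per site for federated causal inference. \citet{Guo} combine site propensities into a pooled weight, which resembles the balance heuristic of \citet{VG}. \citet{ZA} prove a lower bound for collaborative estimation of the ratios themselves. To our knowledge, the minimax test error with a growing number of unknown ratios had not been determined.

\paragraph{Importance weighting and debiasing.} Importance weighting \citep{Shi} pays the ratio error at first order. Doubly robust adaptation \citep{Kato,LM} pays the product of the errors of a ratio estimate and a regression estimate, and the latter need not vanish when labels are arbitrary. For one source and a scalar functional, the stochastic error of a single nuisance model can be squared. \citet{WS} show this for sparse logistic propensities, and \citet{GYCF} and \citet{Gu} for generic classes. This corresponds to the term $d/n$ at $K=1$. Averaging such guarantees over clients leaves the remainder $d/n$ unchanged. We find the exact factor by which it can be reduced.

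\paragraph{Multi-group learning and forecasting.} One predictor can be made good under many reweightings at once \citep{BL,TH,Bal}, and \citet{Kim} use this idea for covariate shift. Lemma~\ref{lem:forecast} is a version for signed weights of different scales. Its proof follows defensive forecasting \citep{VTS} and online multiobjective learning \citep{Lee}.

\paragraph{Other tools.} We use progressive mixtures \citep{YB} and least-squares ratio fitting \citep{KHS}. Approximating an average by a few sampled terms is Maurey's method \citep{Pis}. Our level differences are the antithetic differences of multilevel Monte Carlo \citep{GS,BG}, used here to control statistical complexity. Lemma~\ref{lem:hide} is a form of soft covering \citep{Wy}. Hiding an association in an unknown coordinate is familiar from high-dimensional inference \citep{CG}.

\medskip\noindent\textbf{Notation:} Logarithms are natural, $[K]=\{1,\dots,K\}$ and $\avg_k=\frac1K\sum_{k=1}^K$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the ratio bound $B$ below. They never hide logarithms. For $a,b>0$, let $\kl(a,b)=a\log(a/b)-a+b$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$.

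\section{Covariate shift and minimax risk in FL}

\subsection{Problem setting}

Client $k\in[K]$ has $n$ i.i.d.\ labelled samples with covariate marginal $p_k^\trn$ on $\Xc$, and has test marginal $p_k^\te$. The conditional law $p(y|x)$ is common to all these distributions and is otherwise arbitrary. Put $N=Kn$ and $q=\avg_k p_k^\te$. For a loss $\ell$ with values in $[0,1]$, the overall test error of a predictor $h$ is
\[
R(h)=\E_{x\sim q}\,\E_{y\sim p(\cdot|x)}\,\ell(h(x),y).
\]
The learner receives the training samples with the identities of their owners. It also receives $M\ge0$ unlabelled test samples, either all drawn from $q$ or $M/K$ from each $p_k^\te$. All samples are independent. It outputs a predictor $\hat h$, which may be randomized and need not lie in the benchmark class $\Hc$. Its \emph{excess risk} is $\E R(\hat h)-\min_{h\in\Hc}R(h)$.

\begin{assumption}\label{as:main}
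Fix $B\ge2$, $\Lambda\in[2,\infty]$ and $v,d\ge1$. 1) $|\Hc|\le e^v$. 2) Each ratio $r_k=\mathrm{d}q/\mathrm{d}p_k^\trn$ belongs to a known class $\Hc_r$ with $|\Hc_r|\le e^d$. 3) Every $r\in\Hc_r$ is positive and satisfies $1/\Lambda\le r\le B$.
\end{assumption}

Up to the factor $K$, these are the ratios of \citet{RK}. The case $\Lambda=\infty$ bounds them from above only. Infinite ratio classes are treated in Corollary~\ref{cor:approx}.

For given spaces, loss and classes, consider the smallest worst-case excess risk of any learner. Let $\MM$ be its supremum over all spaces, losses and classes allowed by Assumption~\ref{as:main}.

\subsection{FTW-ERM with many clients}

Call a weighting rule \emph{local} if each client computes its weights from its own training covariates, the test samples and independent random bits. This covers FTW-ERM, and its variant FITW-ERM that shares no test data, with any density ratio matching method.

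\begin{proposition}\label{prop:ftw}
Let $d$ exceed an absolute constant and let $d\le n\le e^{d/10}$. There are classes with $|\Hc|=2$ and $B=\Lambda=2$ such that the following holds for all $K$ and $M$. Weighted empirical risk minimization with any local weights in $[1/2,2]$ has worst-case excess risk $\gtrsim\sqrt{d/n}$.
\end{proposition}

The proof is in Appendix~\ref{app:ftw}. For the same classes, with $M\ge n$ and $24\log2K\le d$, Theorem~\ref{thm:upper} gives excess risk $\lesssim K^{-1/2}(n^{-1/2}+d/n)$.

\section{Learning with unknown ratios in FL}\label{sec:alg}

Throughout this section, $24\log 2K\le d\le n$ and $v\le N$. Put $\mu=q/B$, $g_k=B/r_k$ and $\Gc=\{B/r:r\in\Hc_r\}$. Then
\[
p_k^\trn=g_k\mu,\qquad 1\le g_k\le B\Lambda .
\]
Let $T=\lfloor N/6\rfloor\ge N/12$. We pick a uniformly random client $3T$ times and take its next unused sample. By a Chernoff bound, some client runs out of samples with probability at most $Ke^{-n/6}\le3/N$. At this additive cost in risk, we may assume that we have three folds of $T$ i.i.d.\ triples $(\kappa,x,y)$, where the owner $\kappa$ is uniform on $[K]$ and $x\sim p_\kappa^\trn$.

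\subsection{Thinning at the median client}

Given $x$, the owner is $k$ with probability $\pi_k(x)=g_k(x)/\sum_lg_l(x)$. Place the uniform prior on $(g_1,\dots,g_K)\in\Gc^K$. Using the likelihood of the owners given the covariates, let $\pi^{(t)}$ be the posterior mean of $\pi$ after $t-1$ samples of the first fold. Set $\hat\pi=\frac1T\sum_{t\le T}\pi^{(t)}$.

Let $m(x)$ be the $\lceil K/2\rceil$-th smallest of the numbers $\hat\pi_k(x)$. Define the known functions
\begin{equation}\label{eq:thin}
\omega_k=\min\Big\{1,\frac m{\hat\pi_k}\Big\},\qquad c_k=\frac{\omega_k\hat\pi_k}{\avg_l\omega_l\hat\pi_l}.
\end{equation}
We will keep a sample $x$ of client $k$ with probability $\omega_k(x)$. The analysis also uses the unknown functions
\[
a_k=\omega_kg_k,\qquad A=\avg_k a_k,\qquad u_k=\frac{a_k}A,\qquad w=\frac1A,\qquad D=\avg_k\kl(u_k,c_k).
\]
Kept covariates follow the sub-probability measure $\nu=A\mu$, and $q=Bw\nu$. Thus the single weight $w$ corrects the whole thinned pool.

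\begin{lemma}\label{lem:thin}
At every $x$ we have $A\ge1/2$, $0<c_k\le2$, $u_k\le2B\Lambda$ and $\avg_kc_k=\avg_ku_k=1$. For each $k$, either $c_k\ge1$ or $a_k\ge1$. Moreover, $\E\int D\ud\nu\le12d/n$.
\end{lemma}

\subsection{A multilevel expansion of the pooled weight}

We write $w$ as a sum of averages of functions, each depending on only a few ratios. Let
\[
F(z)=1/z\quad(z\ge\tfrac12),\qquad F(z)=4-4z\quad(0\le z\le\tfrac12).
\]
For a list $I=(k_1,\dots,k_L)\in[K]^L$, write $c_I=\frac1L\sum_ic_{k_i}$, and define $a_I$ and $u_I$ likewise. For candidates $\gamma\in\Gc^L$, put
\[
W_{I,\gamma}=c_I\,F\Big(\frac{\frac1L\sum_i\omega_{k_i}\gamma_i}{c_I}\Big)\in[0,8],\qquad
Z_{I,I',\gamma,\gamma'}=W_{II',\gamma\gamma'}-\frac{W_{I,\gamma}+W_{I',\gamma'}}2 ,
\]
where $I'$ also has length $L$ and juxtaposition denotes concatenation. We omit the candidates when they are the true ones, so that $W_I=c_IF(a_I/c_I)$. Finally, let
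\[
\chi_L=\frac1{\log2L}\quad(L<\Lambda),\qquad\chi_L=\frac{(\Lambda/L)^2}{\log2\Lambda}\quad(L\ge\Lambda).
\]

\begin{lemma}\label{lem:multi}
Fix $x$. Let $I,I'$ be independent and uniform on $[K]^L$, and let $w_L=\E_IW_I$. Then
\[
w_{2L}-w_L=\E_{I,I'}Z_{I,I'},\qquad \E_{I,I'}Z_{I,I'}^2\lesssim\chi_LD,\qquad0\le w_L-w\lesssim\frac D{\log2L}.
\]
If $L\ge\Lambda$, then also $(w_L-w)^2\lesssim\chi_LD$.
\end{lemma}

Test samples are used only to center the first term $w_1$. If $M\le d$, set $\hat w=0$. Otherwise, let $\hat w$ minimize
\begin{equation}\label{eq:pilot}
\hat J(\phi)=\frac1T\sum_{t=1}^T\omega_{\kappa_t}(x_t)\phi(x_t)^2-\frac2{BM}\sum_{j=1}^M\phi(x_j^\te)
\end{equation}
over $\phi\in\{F(\omega_k\gamma/c_k):k\in[K],\gamma\in\Gc\}$, where the first sum runs over the second fold.

\begin{lemma}\label{lem:pilot}
$\E\avg_k\|W_k-c_k\hat w\|_\nu^2\lesssim d/n+d/(d+M)$.
\end{lemma}

\subsection{Learning against every candidate term}

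The learner never identifies the true terms of the expansion. It controls all candidates at once, and the final bound involves only the norms of the true ones.

\begin{lemma}\label{lem:forecast}
Condition on the first two folds and the test samples. Let $\Phi_1,\Phi_2,\dots$ be finitely many known finite families of bounded functions on $\Xc$, with scales $s_j>0$. Put $\ell_j=1+\log(2^j|\Hc||\Phi_j|)$. From the third fold one can compute a randomized predictor $\hat h$ with the following property. For each $h\in\Hc$ there is a function $f:\Xc\to[-2,2]$ such that $\E R(\hat h)-R(h)\le\int f\ud q$ and
\[
\int\phi f\ud\nu\le s_j\sqrt{\frac{\ell_j}T}\Big(1+\frac{\|\phi\|_\nu^2}{2s_j^2}\Big)\qquad\text{for all $j$ and all }\phi\in\Phi_j .
\]
\end{lemma}

\begin{algorithm}\label{alg}
Let $L_0$ be the largest power of two not exceeding $\max\{1,v/d\}$.
\begin{enumerate}
\item Compute $\omega_k$ and $c_k$ from the first fold by \eqref{eq:thin}.
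\item If $v>d$, form the family $\{W_{I,\gamma}:|I|=L_0\}$ with scale $1$. If $v\le d$, compute $\hat w$ by \eqref{eq:pilot} and form two families: $\{\hat w\}$ with scale $1$, and $\{W_{k,\gamma}-c_k\hat w\}$ with scale $(d/n+d/(d+M))^{1/2}$.
\item For each power of two $L\in[L_0,N]$, in increasing order, form the family $\{Z_{I,I',\gamma,\gamma'}:|I|=|I'|=L\}$ with scale $(\chi_Ld/n)^{1/2}$.
\item Return the predictor of Lemma~\ref{lem:forecast} for these families, counted with multiplicity.
\end{enumerate}
\end{algorithm}

\section{Theoretical guarantees}

Define the \emph{speedup} $S$ and the rate $\Ec$ by
\begin{equation}\label{eq:rate}
S=\max\Big\{\sqrt{\frac{K\log2\Lambda}\Lambda},\ \log2K\Big\},\qquad
\Ec=\sqrt{\frac vN}+\frac d{\sqrt{N(d+M)}}+\frac d{nS},
\end{equation}
with $S=\log2K$ when $\Lambda=\infty$. Note that $S\lesssim\sqrt K$. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

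\subsection{The minimax excess risk}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:main} hold, with $24\log2K\le d\le n$ and $v\le N$. Then Algorithm~\ref{alg} has excess risk $\lesssim\Ec$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $C_0$ such that, whenever $C_0\log^22K\le d\le n$,
\[
\MM\asymp\min\{1,\Ec\}.
\]
The lower bound holds already for binary classification with the zero-one loss and identical test marginals. If the learner is given $q$ exactly, it holds with the middle term of $\Ec$ removed.
\end{theorem}

\begin{remark}
The rate has the following consequences.\\
1) The first term is the error of learning from $N$ samples without shift. The other two are the cost of not knowing the ratios.\\
2) If $\Lambda=O(1)$ and $M\ge n$, then $\Ec\asymp K^{-1/2}(\sqrt{v/n}+d/n)$. The entire single-client error is divided by $\sqrt K$, even though the $K$ ratios are unrelated.\\
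3) If $\Lambda\gtrsim K/\log2K$, then $S\asymp\log2K$. In particular, with an upper bound on the ratios alone, no learner can beat $d/(n\log2K)$, even for two hypotheses and a known test marginal. This logarithmic gain is always attainable.\\
4) With known ratios, importance weighting attains $\sqrt{v/N}$ for every $\Lambda$. The dependence on $\Lambda$ comes entirely from having to learn them.
\end{remark}

\subsection{Shared test samples and approximate ratio models}

\begin{corollary}[Value of test samples]\label{cor:test}
Assume the conditions of Theorem~\ref{thm:lower} and $v\le N$. Let $\MM_\infty$ be the minimax risk when $q$ is known, and let $M_*=\min\{d^2/v,\ nS^2/K\}$. Then
\[
\MM\asymp\MM_\infty\Big(1+\sqrt{\frac{M_*}{d+M}}\Big).
\]
\end{corollary}

Indeed, a learner who knows $q$ can simulate any number of test samples, so the two theorems give $\MM_\infty\asymp\sqrt{v/N}+d/(nS)\asymp d/\sqrt{NM_*}$.

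\begin{remark}
The best rate is reached exactly when $d+M\gtrsim M_*$. Since $M_*\lesssim n$, the federation needs at most $n$ test samples \emph{in total}. It needs none if $v\ge d$, or if $\Lambda=\infty$ and $K/\log^22K\gtrsim n/d$. When $M_*\gg d$, information from test data is indispensable.
\end{remark}

\begin{corollary}[Approximate ratio models]\label{cor:approx}
In Theorem~\ref{thm:upper}, suppose only that each true ratio is everywhere within a factor $e^{\pm\epsilon}$ of some $r_k\in\Hc_r$, where $\epsilon\le1$. Then the same algorithm has excess risk $\lesssim\Ec+\epsilon$.
\end{corollary}

For an infinite class, such as a network with bounded weights and inputs, one can therefore take $e^d$ to be a sup-norm covering number of the log-ratios. The proof is in Appendix~\ref{app:upper}.

\section{Conclusions and future work}

We have found the minimax overall test error of FL under covariate shifts with unknown ratios. Collaboration divides the cost of the ratios by a factor between $\log K$ and $\sqrt K$, determined by how heavily a client may oversample. Locally estimated importance weights do not realize this gain, and the optimal learner needs few test samples or none. It remains open whether the same rates are possible in polynomial time for natural classes, with limited communication, or under differential privacy.

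\appendix
\section{Appendix}

The remaining sections contain all proofs. Symbols introduced within a proof are local to it.
\begin{itemize}
\item Appendices~\ref{app:thin}--\ref{app:forecast} prove Lemmas~\ref{lem:thin}--\ref{lem:forecast}.
\item Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:approx}.
\item Appendices~\ref{app:lower} and~\ref{app:ftw} prove Theorem~\ref{thm:lower} and Proposition~\ref{prop:ftw}.
\item Appendix~\ref{app:lim} states the limitations.
\end{itemize}

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

At least half of the clients have $\hat\pi_k\le m$. For these, $a_k=g_k\ge1$. Hence $A\ge1/2$ and $u_k\le2B\Lambda$ for all $k$.

At least half of the clients have $\hat\pi_k\ge m$. Since $\omega_k\hat\pi_k=\min\{\hat\pi_k,m\}$, the denominator of $c_k$ lies in $[m/2,m]$. Thus $c_k\le2$ for all $k$, and $c_k\ge1$ whenever $\hat\pi_k\ge m$. The two averages equal $1$ by definition.

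The product of the posterior predictive probabilities of the observed owners is their likelihood under the mixture. This is at least $e^{-Kd}$ times their true likelihood. Let $\bar g=\avg_kg_k$, so that $x\sim\bar g\mu$. Taking logarithms and expectations, and using convexity of $\KL$, gives
\begin{equation}\label{eq:mix}
\E\int\KL(\pi\|\hat\pi)\,\bar g\ud\mu\le\frac1T\sum_{t=1}^T\E\int\KL(\pi\|\pi^{(t)})\,\bar g\ud\mu\le\frac{Kd}T\le\frac{12d}n .
\end{equation}
The function $\kl$ is nonnegative and homogeneous of degree one. With $\theta=K\bar g\avg_l\omega_l\hat\pi_l$, we get
\[
\bar g\,\KL(\pi\|\hat\pi)=\avg_k\kl(g_k,K\bar g\hat\pi_k)\ge\avg_k\omega_k\kl(g_k,K\bar g\hat\pi_k)=\avg_k\kl(a_k,\theta c_k).
\]
As a function of $\theta$, the last expression is a constant plus $\theta-A\log\theta$. It is smallest at $\theta=A$, where it equals $AD$. Integrating against $\mu$ completes the proof.\qed

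\section{Proof of Lemma~\ref{lem:multi}}\label{app:multi}

Let $\delta(u,c)=(u-c)^2/(u+c)$ and $\delta_I=\delta(u_I,c_I)$. The function $\delta$ is convex and is at most $|u-c|$. Taylor's formula in $u$ gives
\begin{equation}\label{eq:kl}
(u-c)^2\le2\max\{u,c\}\,\kl(u,c),\qquad\text{and hence}\qquad\delta\le2\,\kl .
\end{equation}

\paragraph{Step 1: linearization.} We claim that
\begin{equation}\label{eq:lin}
W_I=\frac{2c_I-u_I}A+\rho_I,\qquad0\le\rho_I\le24\,\delta_I .
\end{equation}
Put $s=u_I/c_I$. Then $\rho_I/c_I=F(As)-(2-s)/A$ and $\delta_I/c_I=(s-1)^2/(s+1)$. The function $F$ is convex, with $F(A)=1/A$ and $F'(A)=-1/A^2$ because $A\ge1/2$. So $\rho_I\ge0$.

If $s\ge1/2$, the bound $F(z)\le1/z$ gives $\rho_I/c_I\le(s-1)^2/(As)\le6\delta_I/c_I$. If $s<1/2$, then $\rho_I/c_I\le4$ and $\delta_I/c_I\ge1/6$. This proves \eqref{eq:lin}.

The linear term in \eqref{eq:lin} has mean $w$ and cancels in $Z_{I,I'}$. Also $\delta_{II'}\le(\delta_I+\delta_{I'})/2$ by convexity. Therefore
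\[
0\le w_L-w\le24\,\E\delta_I,\qquad|Z_{I,I'}|\le\min\{8,\ 12(\delta_I+\delta_{I'})\}.
\]
The identity for $w_{2L}-w_L$ is immediate from the definitions. The other claims now follow from
\begin{equation}\label{eq:goal}
\E\delta_I\lesssim\frac D{\log2L}\quad\text{for all }L,\qquad\E\delta_I^2\lesssim\frac{(\Lambda/L)^2D}{\log2\Lambda}\quad\text{for }L\ge\Lambda,
\end{equation}
which we prove next.

\paragraph{Step 2: small denominators.} Let $\Omega=\{c_I<1/4\}$. For each $i$, this event implies $\sum_{j\ne i}c_{k_j}<L/4$. The latter event is independent of $k_i$. By Hoeffding's inequality it has probability at most $2e^{-L/32}$, since the terms lie in $[0,2]$ and have mean $1$. Convexity of $\delta$ and $\delta^2$ gives
\begin{equation}\label{eq:bad}
\E[\delta_I^p\mathbf 1_\Omega]\le2e^{-L/32}\avg_k\delta(u_k,c_k)^p,\qquad p=1,2 .
\end{equation}
Outside $\Omega$ we have $\delta_I\le\min\{|\Delta|,4\Delta^2\}$, where $\Delta=u_I-c_I$.

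\paragraph{Step 3: moderate and large terms.} For $\tau\ge e^2$, write $u_k-c_k=\xi_k+\zeta_k$ with $\zeta_k=(u_k-c_k)\mathbf 1\{u_k>\tau c_k\}\ge0$. If $u_k\le\tau c_k$, then $\max\{u_k,c_k\}\le2\tau$. Otherwise $\kl(u_k,c_k)\ge\frac12u_k\log\tau$. With \eqref{eq:kl}, this gives
\begin{equation}\label{eq:split}
\avg_k\xi_k^2\le4\tau D,\qquad\avg_k\zeta_k\le\frac{2D}{\log\tau}.
\end{equation}

\paragraph{Step 4: the first moment.} Since $\E\Delta=0$, we have $\Delta=X+Y$, where $X$ and $Y$ are the centered averages of $\xi$ and $\zeta$ over $I$. Considering which of $|X|$ and $|Y|$ is larger shows that $\min\{|\Delta|,4\Delta^2\}\le16X^2+2|Y|$. Hence \eqref{eq:bad} and \eqref{eq:split} give
\[
\E\delta_I\le4e^{-L/32}D+\frac{64\tau D}L+\frac{8D}{\log\tau}.
\]
Taking $\tau=e^2\sqrt L$ proves the first part of \eqref{eq:goal}.

\paragraph{Step 5: the second moment.} Let $L\ge\Lambda$, $U=2B\Lambda$ and $\sigma^2=\avg_k(u_k-c_k)^2$. We have $|u_k-c_k|\le U$ and $\avg_k|u_k-c_k|\le2$, so $\sigma^2\le2U$. With $\tau=e^2\sqrt\Lambda$, \eqref{eq:split} also gives
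\[
\sigma^2\le4\tau D+\frac{2UD}{\log\tau}\lesssim\frac{\Lambda D}{\log2\Lambda}.
\]
Since $\Delta$ is an average of $L$ centered i.i.d.\ terms,
\[
\E\Delta^4\le\frac{3\sigma^4}{L^2}+\frac{U^2\sigma^2}{L^3}\lesssim\frac{\Lambda\sigma^2}{L^2}\lesssim\frac{(\Lambda/L)^2D}{\log2\Lambda}.
\]
Outside $\Omega$ we have $\delta_I^2\le16\Delta^4$. By \eqref{eq:bad}, the event $\Omega$ contributes at most $4e^{-L/32}UD\lesssim\Lambda D/L^2$. This proves the second part of \eqref{eq:goal}.\qed

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Let $\phi_k=F(a_k/c_k)$, so that $W_k=c_k\phi_k$. We first show that
\begin{equation}\label{eq:one}
(\phi_k-w)^2\le96\,\delta_k,\qquad\text{where }\delta_k=\frac{(u_k-c_k)^2}{u_k+c_k}.
\end{equation}
Put $s=u_k/c_k$, and recall that $c_k\ge1$ or $a_k\ge1$.

Suppose $s\ge1/2$. Since $|F'(z)|\le z^{-2}$, we have $(\phi_k-w)^2\le(s-1)^2/(As)^2\le3\delta_k/(u_kA^2)$. If $c_k\ge1$, then $u_k\ge1/2$. If $a_k\ge1$, then $u_kA\ge1$. In both cases $u_kA^2\ge1/8$.

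Suppose $s<1/2$. Then $\delta_k\ge c_k/6$ and $0\le\phi_k-w\le\min\{4,c_k/a_k\}$. In both cases the square of this minimum is at most $16c_k$. This proves \eqref{eq:one}. By \eqref{eq:kl} and Lemma~\ref{lem:thin},
\begin{equation}\label{eq:oneavg}
\E\avg_k\|\phi_k-w\|_\nu^2\lesssim d/n .
\end{equation}

We next show that $\E\|\hat w-w\|_\nu^2\lesssim d/n+d/(d+M)$. If $M\le d$, this follows from $w\le2$. Otherwise, condition on the first fold. Since $\mu=w\nu$, the mean of $\hat J(\phi)-\hat J(w)$ is $\|\phi-w\|_\nu^2$. In each of its two sums, the terms are independent and bounded by $16$. Their average second moment is $\lesssim\|\phi-w\|_\nu^2$, because $\mu\le2\nu$.

There are at most $Ke^d\le e^{2d}$ candidates. By Bernstein's inequality and a union bound, for each $t>0$, with probability at least $1-4e^{-t}$, all candidates satisfy
\[
\big|\hat J(\phi)-\hat J(w)-\|\phi-w\|_\nu^2\big|\le\tfrac12\|\phi-w\|_\nu^2+C(d+t)\Big(\frac1T+\frac1M\Big).
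\]
On this event, $\|\hat w-w\|_\nu^2\le3\min_k\|\phi_k-w\|_\nu^2+4C(d+t)(1/T+1/M)$. Integrating the tail and using \eqref{eq:oneavg} gives the claim.

Finally, $|W_k-c_k\hat w|\le2|\phi_k-w|+2|\hat w-w|$, which proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:forecast}}\label{app:forecast}

Replace each label by a vector $z\in\{0,1\}^\Hc$ whose coordinates are drawn independently with means $\ell(h(x),y)$. Given $x$, the law of $z$ does not depend on the owner. For a distribution $\psi$ on $\{0,1\}^\Hc$, let $h_\psi$ minimize $\E_{z\sim\psi}z_h$ over $h\in\Hc$, and put
\[
\Delta_h(\psi,z)=(z_{h_\psi}-z_h)-\E_{z'\sim\psi}(z'_{h_\psi}-z'_h)\in[-2,2].
\]
By the choice of $h_\psi$,
\begin{equation}\label{eq:best}
z_{h_\psi}-z_h\le\Delta_h(\psi,z).
\end{equation}
Hoeffding's lemma gives $\E_{z\sim\psi}\exp(\theta\Delta_h(\psi,z)-\theta^2/2)\le1$ for every real $\theta$. The integrand never exceeds $e^2$. Fix a finite set $\Psi$ that approximates every distribution on $\{0,1\}^\Hc$ within $1/(e^2T)$ in the $1$-norm.

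\paragraph{The procedure.} Let $\lambda_j=\sqrt{\ell_j/T}/s_j$. Give each triple $(j,\phi,h)$, with $\phi\in\Phi_j$ and $h\in\Hc$, the initial mass $e^{1-\ell_j}$. The total mass is at most $1$. An update with $(x,\psi,z)$ multiplies the mass of this triple by
\[
\exp\big(\lambda_j\phi(x)\Delta_h(\psi,z)-\lambda_j^2\phi(x)^2/2\big).
\]
Fix the current masses and $x$. For any law of $z$, a nearest $\psi\in\Psi$ makes the expected total mass grow by a factor at most $1+1/T$. By the minimax theorem for finite games, some distribution on $\Psi$ has this property against every fixed $z$. Let $Q_t(x)$ be such a distribution for the masses before round $t$, chosen by a fixed measurable rule for solving the linear program.

In round $t$, keep the $t$-th sample of the third fold with probability $\omega_{\kappa_t}(x_t)$. If it is kept, draw $\psi_t\sim Q_t(x_t)$ and update with $(x_t,\psi_t,z_t)$. The final predictor, given $x$, draws $t$ uniformly from $[T]$, draws $\psi\sim Q_t(x)$, and outputs $h_\psi(x)$.

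\paragraph{Analysis.} Fix $h$ and define $f(x)=\frac1T\sum_t\E\Delta_h(\psi,z)$. The expectation is over the rounds before $t$, over $\psi\sim Q_t(x)$, and over an independent $z$ drawn from its true law given $x$. By \eqref{eq:best}, $\E R(\hat h)-R(h)\le\int f\ud q$.

The expected final total mass is at most $(1+1/T)^T\le e$. Jensen's inequality, applied to the mass of $(j,\phi,h)$, gives
\[
\E\sum_{t\text{ kept}}\Big(\lambda_j\phi(x_t)\Delta_h(\psi_t,z_t)-\tfrac12\lambda_j^2\phi(x_t)^2\Big)\le\ell_j .
\]
Given $x_t$, the decision to keep the sample is independent of $z_t$. So the left side equals $T(\lambda_j\int\phi f\ud\nu-\lambda_j^2\|\phi\|_\nu^2/2)$. Rearranging proves the lemma.\qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:approx}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f$ be given by Lemma~\ref{lem:forecast} for a minimizer of $R$ in $\Hc$. The excess risk is at most $3/N+B\,\E\int wf\ud\nu$. For any power of two $L_*\in[L_0,2N]$,
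\[
w=w_{L_0}+\sum_{L_0\le L<L_*}(w_{2L}-w_L)-(w_{L_*}-w),
\]
where sums over $L$ run over powers of two. We bound the integral of each term against $f$. To do so, we apply Lemma~\ref{lem:forecast} to the true members of a family and average over client lists. This is legitimate because the same $f$ serves all members.

If $v>d$, then $w_{L_0}$ is an average of members of the first family. These are bounded by $8$, and $\ell_1\lesssim v+L_0d\lesssim v$. The contribution is $\lesssim\sqrt{v/N}$.

If $v\le d$, then $w_{L_0}=\hat w+\avg_k(W_k-c_k\hat w)$, with $\ell_1\lesssim v$ and $\ell_2\lesssim d$. By Lemma~\ref{lem:pilot}, the contribution is
\[
\lesssim\sqrt{\frac vN}+\sqrt{\frac dN}\Big(\frac dn+\frac d{d+M}\Big)^{1/2}\le\sqrt{\frac vN}+\frac d{n\sqrt K}+\frac d{\sqrt{N(d+M)}}\lesssim\Ec .
\]

The family at level $L$ has at most $(Ke^d)^{2L}\le e^{4Ld}$ members and index $j\le3+\log_2L$. Since $v\le2L_0d$, we get $\ell_j\lesssim Ld$. By Lemmas~\ref{lem:thin} and~\ref{lem:multi}, the expected average squared norm of its true members is $\lesssim\chi_Ld/n=s_j^2$. The remaining terms therefore contribute at most a constant times
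\begin{equation}\label{eq:levels}
\frac d{n\sqrt K}\sum_{L_0\le L<L_*}\sqrt{L\chi_L}\ +\ \E\int(w_{L_*}-w)\ud\nu .
\end{equation}

First let $L_*$ be the least power of two that is at least $\max\{L_0,\sqrt K\}$. Only levels $L<\sqrt K$ appear, and $\chi_L\lesssim1$, so the sum is $\lesssim K^{1/4}$. By Lemmas~\ref{lem:thin} and~\ref{lem:multi}, the integral term is $\lesssim d/(n\log2L_*)$. Thus \eqref{eq:levels} is $\lesssim d/(n\log2K)$. This proves the theorem when $\Lambda>K$, since then $S\asymp\log2K$.

If $\Lambda\le K$, we may also take $L_*\in(N,2N]$. The terms $\sqrt{L\chi_L}$ grow geometrically up to $L\approx\Lambda$ and decay geometrically afterwards:
\[
\sum_{L<\Lambda}\sqrt{\frac L{\log2L}}+\sum_{L\ge\Lambda}\frac\Lambda{\sqrt{L\log2\Lambda}}\lesssim\sqrt{\frac\Lambda{\log2\Lambda}} .
\]
By the last part of Lemma~\ref{lem:multi} and the Cauchy--Schwarz inequality, the integral term is
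\[
\lesssim\frac\Lambda N\sqrt{\frac d{n\log2\Lambda}}\le\frac dn\sqrt{\frac\Lambda{K\log2\Lambda}} .
\]
The algorithm does not depend on $L_*$. The better of the two choices bounds \eqref{eq:levels} by a constant times $d/(nS)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Define $g,\pi,A,w,\nu,D$ from the approximating ratios, and mark their true counterparts with a star. Corresponding members of the pairs $(g,g^*)$, $(\pi,\pi^*)$, $(w,w^*)$ and $(\nu,\nu^*)$ agree within a factor $e^{\pm2\epsilon}$. The mixture argument for \eqref{eq:mix} now gives
\[
\E\int\KL(\pi^*\|\hat\pi)\,\bar g^*\ud\mu\le\frac{Kd}T+\int\KL(\pi^*\|\pi)\,\bar g^*\ud\mu\lesssim\frac dn+\epsilon^2 .
\]
Let $|\log(a/a^*)|\le2\epsilon$ and $z=\log(a^*/b)$. Then
\[
\kl(a,b)=\kl(a,a^*)+\kl(a^*,b)+(a-a^*)z\lesssim\epsilon^2a^*+\kl(a^*,b),
\]
because $\epsilon|z|\le\epsilon^2+\min\{z^2,|z|\}$ and $\kl(a^*,b)\gtrsim a^*\min\{z^2,|z|\}$. Hence $\KL(\pi\|\hat\pi)\lesssim\epsilon^2+\KL(\pi^*\|\hat\pi)$, and the proof of Lemma~\ref{lem:thin} gives $\E\int D\ud\nu^*\lesssim d/n+\epsilon^2$.

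Lemma~\ref{lem:multi} and \eqref{eq:one} are pointwise statements and are unchanged. Lemma~\ref{lem:forecast} and the Bernstein step of Lemma~\ref{lem:pilot} hold with $\nu^*$ and $w^*$. So the bound of Lemma~\ref{lem:pilot} grows by $O(\epsilon^2)$. This adds $O(\epsilon^2)$ to the risk, since $\sqrt{\ell_2/T}\lesssim s_2$ when $v\le d$. The bound $d/(nS)$ on the remaining terms is multiplied by at most $1+\epsilon^2n/d$, which again adds $O(\epsilon^2)$. Finally, replacing $w^*$ by $w$ in $\int w^*f\ud\nu^*$ costs $O(\epsilon)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For large $C_0$, the upper bound is Theorem~\ref{thm:upper} if $v\le N$, and is trivial otherwise. We prove a lower bound for each term of $\Ec$ separately. Labels and predictions lie in $\{\pm1\}$, the loss is zero-one, every $p_k^\te$ equals $q$, and $\eta(x)=\E[y|x]$. Each bound is on the average excess risk under a prior, and hence also on the worst case.

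\begin{lemma}\label{lem:hide}
Let $P_1\ll P_0$ have likelihood ratio $V$. Suppose that $\E_{P_0}V^{1+s}\le e^\Gamma$ for some $s\in(0,1]$. Draw $J$ independent samples from $P_0$, and replace a uniformly chosen one by a sample from $P_1$. The result is within total variation $2(e^\Gamma J^{-s})^{1/2}$ of $P_0^{\otimes J}$.
\end{lemma}

\begin{proof}
Let $b=e^\Gamma J^{-s}$. We may assume $b\le1$. The likelihood ratio of the mixture is the average of $J$ independent copies of $V$. We have $\E_{P_0}[V\mathbf 1\{V>J\}]\le b$ and $\E_{P_0}[V^2\mathbf 1\{V\le J\}]\le Jb$. Splitting each copy at $J$ shows that the average differs from $1$ by at most $\sqrt b+2b$ in $L^1$. The total variation is half of this distance.
\end{proof}

\subsection{The term $\sqrt{v/N}$}\label{app:v}

This is the classical bound. Let all marginals be uniform on $V=\lfloor v\rfloor$ points, let $\Hc$ contain all $2^V$ classifiers, and let $\Hc_r=\{1\}$. Put $\eta(x)=\alpha\sigma_x$, with independent uniform signs $\sigma_x$ and $\alpha=\frac14\min\{1,\sqrt{V/N}\}$.

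Changing one sign changes the law of the data by at most $3N\alpha^2/V\le3/16$ in $\KL$. By Pinsker's inequality, every learner gets each sign wrong with probability at least $1/4$. The excess risk is at least $\alpha/4\gtrsim\min\{1,\sqrt{v/N}\}$, even if $q$ is known. In particular, it is $\gtrsim N^{-1/2}$.

\subsection{The term $d/(nS)$}

If $n>Kd^2$, then $d/n\le N^{-1/2}$ and Appendix~\ref{app:v} suffices. Assume $n\le Kd^2$, and set
\[
t=\min\{\Lambda,2K\},\quad s=\frac1{\log2t},\quad\varepsilon=\frac{sd}{32n},\quad\varepsilon_0=\frac\varepsilon t,\quad\alpha=\frac18\min\Big\{1,\sqrt{\frac d{N\varepsilon_0}}\Big\}.
\]
Here $t\ge2$ and $s\le1$. Let $J=\lfloor e^d/K\rfloor\ge e^{d/2}$, and let $\Hc$ consist of the two constant classifiers.

\paragraph{Covariates.} Let $\Xc=\{0,1\}^{K\times J}$, viewed as $K$ blocks of $J$ coordinates. Under $q$, all coordinates are independent Bernoulli$(\varepsilon_0)$. This $q$ is the same in all instances, so test samples carry no information.

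Draw $\theta$ uniformly from $[J]^K$ and write $z_k=x_{k,\theta_k}$. The law $p_k^\trn$ agrees with $q$, except that $z_k$ is Bernoulli$(\varepsilon)$. The ratio $r_k$ equals $1/t$ when $z_k=1$, and $(1-\varepsilon_0)/(1-\varepsilon)\in[1,2]$ otherwise. There are $KJ\le e^d$ possible ratios, so Assumption~\ref{as:main} holds.

\paragraph{Labels.} Let $\mathrm{clip}$ be the projection onto $[-1,1]$. Draw a uniform sign $\sigma$ and define
\[
\eta_0=\frac14\,\mathrm{clip}\Big(\alpha\sum_{k=1}^K(z_k-\varepsilon_0)\Big),\qquad\eta=\sigma\big(\eta_0-\E_{p_1^\trn}\eta_0\big)\in[-\tfrac12,\tfrac12].
\]
By symmetry, $\E_{p_k^\trn}\eta=0$ for every $k$. The training labels are therefore independent fair signs for every $(\theta,\sigma)$. A test label has mean $-\sigma\tau$, where
\[
\tau=\E_{p_1^\trn}\eta_0-\E_q\eta_0=(\varepsilon-\varepsilon_0)\,\E_q\big[\eta_0|_{z_1=1}-\eta_0|_{z_1=0}\big].
\]
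The last difference is nonnegative. It equals $\alpha/4$ when $|\alpha\sum_{k>1}(z_k-\varepsilon_0)|\le1/2$. By Chebyshev's inequality this has probability at least $1/2$, since $\alpha^2K\varepsilon_0\le d/(64n)\le1/64$. Hence
\begin{equation}\label{eq:tau}
\tau\ge\frac{\varepsilon\alpha}{16}\asymp\frac dn\min\Big\{\frac1{\log2t},\ \sqrt{\frac t{K\log2t}}\Big\}\gtrsim\frac d{nS}.
\end{equation}
The last step follows from $\log2t\le2\log2K$, by checking the cases $t=\Lambda$ and $t=2K$. The better constant classifier has risk $(1-\tau)/2$.

\paragraph{One block is hidden.} Fix $\sigma$. Arrange the $N$ training samples and one fresh labelled sample from $q$ as $N+1$ rows. Call the vector of values of $z_k$ the $k$-th hidden column. The joint law of the labels and the hidden columns does not depend on $\theta$.

Condition on all labels and on all hidden columns except the $k$-th. The entries of that column remain independent. Switching an entry from $0$ to $1$ multiplies the probability of its row's label by a factor in $[1-\alpha/2,1+\alpha/2]$. So the conditional probability of a $1$ is within a factor $1\pm\alpha$ of its prior value. That value is $\varepsilon$ in the rows of client $k$, and $\varepsilon_0$ elsewhere.

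Let $V_i$ be the conditional likelihood ratio of entry $i$ with respect to Bernoulli$(\varepsilon_0)$, and let $\E_0$ denote expectation under the latter. In a row not owned by client $k$, Jensen's inequality under the conditional law gives
\[
\E_0V_i^{1+s}\le(\E_0V_i^2)^s\le\exp(2s\varepsilon_0\alpha^2).
\]
In a row owned by client $k$, the conditional probability of a $1$ lies in $[\varepsilon_0,2\varepsilon]$. Thus $V_i(0)\le1$ and $V_i(1)\le2t$, and
\[
\E_0V_i^{1+s}\le1+2\varepsilon(2t)^s=1+2e\varepsilon .
\]
Multiplying over rows, Lemma~\ref{lem:hide} applies with
\[
\Gamma=2s(N+1)\varepsilon_0\alpha^2+2en\varepsilon\le\frac{(1+e)sd}{16}\le\frac{sd}4 .
\]
The conditional law of block $k$ is therefore within $2e^{-sd/8}$ of pure Bernoulli$(\varepsilon_0)$ noise.

\paragraph{All blocks are hidden.} Replace the blocks by independent noise, one at a time. Under the conditioning above, block $k$ is independent of the other blocks, whether or not they have been replaced. So the joint law of all covariates and labels changes in total variation by at most
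\[
\xi=2Ke^{-sd/8}\le2K\exp\Big(-\frac d{16\log2K}\Big).
\]
After all replacements, and after averaging over $\sigma$, the fresh label is a fair sign independent of everything else. Every learner thus has average risk at least $1/2-\xi$, and average excess risk at least $\tau/2-\xi$.

By \eqref{eq:tau} and $n\le Kd^2$, we have $\tau\gtrsim1/(dK^{3/2})$. The assumption $d\ge C_0\log^22K$ gives $\xi\le(2K)^{1-C_0/32}\exp(-\sqrt{C_0d}/32)$. For large $C_0$ this is at most $\tau/4$. The excess risk is then at least $\tau/4\gtrsim d/(nS)$.

\subsection{The term $d/\sqrt{N(d+M)}$}

If $d+M>d^2$, Appendix~\ref{app:v} suffices. Otherwise put $\alpha^2=d/(16N)$ and $\beta^2=d/(16(d+M))\ge1/(16d)$. Let $J=\lfloor e^d/2\rfloor\ge e^{d/2}$, and let every $p_k^\trn$ be uniform on $\{\pm1\}^J$. For uniform $\theta\in[J]$ and $\sigma\in\{\pm1\}$, take
\[
r_k(x)=1+\sigma\beta x_\theta,\qquad\eta(x)=\alpha x_\theta .
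\]
Let $\Hc$ again consist of the two constants. Assumption~\ref{as:main} holds, and the better constant has risk $(1-\alpha\beta)/2$.

Let $x^0\sim q$ be a fresh point. Condition on $\sigma$, the training labels and the value $b=x^0_\theta$. Over the training, test and fresh rows, the hidden column has independent entries with means $\pm\alpha$, $\sigma\beta$ and $b$, respectively. Its likelihood ratio with respect to uniform signs has second moment $2(1+\alpha^2)^N(1+\beta^2)^M\le2e^{d/8}$.

By Lemma~\ref{lem:hide} with $s=1$, all covariates can be replaced by independent uniform signs at a cost of $3e^{-d/6}$ in total variation. After this replacement, and after averaging over $\sigma$, the sign $b$ is fair and independent of the learner's input and of $x^0$. So in the original experiment $\E[\hat h(x^0)b]\le6e^{-d/6}$. The learner's risk is $(1-\alpha\E[\hat h(x^0)b])/2$. For large $C_0$, its excess risk is at least
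\[
\frac\alpha2\big(\beta-6e^{-d/6}\big)\ge\frac{\alpha\beta}4=\frac d{64\sqrt{N(d+M)}} .
\]
Taking the largest of the three lower bounds proves Theorem~\ref{thm:lower}. The first two constructions use a fixed $q$, which proves its last assertion.\qed

\section{Proof of Proposition~\ref{prop:ftw}}\label{app:ftw}

Let $J=\lfloor e^d\rfloor$ and $\beta^2=d/(16n)$. Let every test marginal be the uniform law $q$ on $\{\pm1\}^J$, and let $\Hc$ consist of the two constants. For uniform $\theta\in[J]$, set
\[
p_k^\trn=(1+\beta x_\theta)q\quad\text{for all }k,\qquad\E[y|x]=x_\theta/2-\beta/4 .
\]
The ratios lie in $[1/2,2]$. Labels have mean $\beta/4$ in training and $-\beta/4$ in testing. Let $w_{k,i}$ be the weights, $G_k=\frac1n\sum_iw_{k,i}y_{k,i}$ and $G=\avg_kG_k$. When $G>0$, weighted risk minimization returns $+1$, whose excess risk is $\beta/4$.

Fix a client and two of its samples $i\ne i'$. Given their labels, the client's column $\theta$ has a likelihood ratio with second moment at most $4(1+\beta^2)^n\le4e^{d/16}$. By Lemma~\ref{lem:hide}, the client's covariates can be made independent of these two labels at a cost of $\xi=6e^{-15d/32}$ in total variation. Hence
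\[
\E[w_{k,i}y_{k,i}]\ge\beta/8-4\xi,\qquad\E[w_{k,i}w_{k,i'}y_{k,i}y_{k,i'}]\le\beta^2/4+8\xi .
\]
For large $d$ and $n\le e^{d/10}$, we have $\xi\le\beta^2/1000$ and $4/n\le\beta^2/2$. It follows that $\E G\ge\beta/10$ and
\[
\E G^2\le\avg_k\E G_k^2\le4/n+\beta^2/4+8\xi\le\beta^2 .
\]
By the Cauchy--Schwarz inequality, $\Pr(G>0)\ge(\E G)^2/\E G^2\ge1/100$. The excess risk is at least $\beta/400$.\qed

\section{Limitations}\label{app:lim}

The results are statistical. Algorithm~\ref{alg} enumerates exponentially large families, uses the values of $B$ and $\Lambda$, and returns a randomized predictor. We claim no guarantee on its running time, communication or privacy, and we report no experiments. The lower bounds apply under any such constraints.

The rate is a worst case over classes of given cardinalities, and classes with more structure may admit faster rates. We require positive ratios and do not optimize the dependence on $B$. The matching lower bound assumes $n\ge d$ and $K\le\exp(c\sqrt d)$. We do not determine the rate outside this range.

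\end{document}
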